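# Time Reversal of Reflected Schrödinger Bridges and the Choice of Sub-Riemannian Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two factors of a reflected sub-Riemannian Schrödinger bridge generally solve different boundary value problems. We ask whether this asymmetry belongs to the geometry or only to the frame through which the noise enters. We consider a smooth bracket-generating structure of rank $m\ge2$, with a global orthonormal frame, on a bounded non-characteristic domain. If $m\ge4$, a smooth rotation of the frame produces any prescribed smooth horizontal change of the Itô drift exactly. In particular, the sub-Laplacian of any smooth positive measure is the sum of squares of an orthonormal frame. If $m=3$, some frame makes every bridge time-symmetric. If $m=2$ and the dimension is at least three, then for a generic smooth metric no frame makes any bridge time-symmetric, but one redundant noise always restores the symmetry. The frames are constructed by a convex integration scheme that converges in $C^\infty$.

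## 1. Introduction

Schrödinger's bridge [2] was designed to be symmetric in time: run backwards, the bridge from $\mu_0$ to $\mu_f$ is the bridge from $\mu_f$ to $\mu_0$. This remains true for reflected Brownian motion, where both Schrödinger factors satisfy the Neumann condition [3]. Adu [1] extended the reflected problem to underactuated agents and found that the two boundary conditions then differ.

We recall his setting. Let $\mathcal X\subset\mathbb R^d$ be a smooth bounded domain with inward normal $n$. Let $g=(g_1,\dots,g_m)$ be an orthonormal frame of a sub-Riemannian structure $(\overline{\mathcal X},\mathrm D,\mathrm d)$ with Popp measure $\mathrm m_{\mathrm P}$, and put $G=gg^\top$. The reference law $\mathrm R^{\mu_0}$ is that of

$$
dX_t=b_\epsilon\,dt+\sqrt\epsilon\,g\,dW_t+r\,d\eta_t,\quad X_0\sim\mu_0,\qquad b_\epsilon=\frac\epsilon2\sum_j\nabla_{g_j}g_j,\quad r=\frac{Gn}{\sqrt{n^\top Gn}},\tag{1}
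$$

where $\eta$ increases only on $\partial\mathcal X$. The generator is $\mathcal L_\epsilon=\frac\epsilon2\sum_jg_j^2$. The bridge solves

$$
\textbf{P1}:\qquad \min\{\mathrm{KL}(\mathrm P\,\|\,\mathrm R^{\mu_0}):\ X_0\sim\mu_0,\ X_1\sim\mu_f\text{ under }\mathrm P\}.
$$

Its density is a product $\varphi\hat\varphi$, and it is obtained by adding the drift $gu^\star$ to (1), where $u^\star=\epsilon g^\top\nabla\log\varphi$. The factor $\varphi$ satisfies $r\cdot\nabla\varphi=0$, while $\hat\varphi$ satisfies a Robin condition. We call the bridge *time-symmetric* if its time reversal solves P1 with the marginals exchanged.

The geometry does not determine $g$. A *factorization with $N$ noises* is a family $\tilde g=gO$, where $O$ is a smooth $m\times N$ matrix field with $OO^\top=I_m$. For $N=m$ these are the orthonormal frames. Replacing $g$ by $\tilde g$ preserves $G$, $\mathrm d$, $\mathrm m_{\mathrm P}$ and $r$, but not the generator. Indeed, for any smooth positive measure $\nu$,

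$$
\sum_k\tilde g_k^2=\Delta_\nu-\sum_k(\operatorname{div}_\nu\tilde g_k)\,\tilde g_k,\qquad \Delta_\nu:=\operatorname{div}_\nu(G\nabla\,\cdot\,).\tag{2}
$$

*Can the asymmetry be removed by choosing the factorization?* The answer depends on the number of noises.

- With $N=\max(m,4)$, the sum of squares can be made equal to $\Delta_\nu+b$, for any prescribed $\nu$ and any smooth horizontal $b$ (Theorem 2.8). For $m\ge4$, even the optimal control can be absorbed into a time-dependent frame on $[0,T]$, $T<1$ (Corollary 2.10).
- With $N=3$ and $m\le3$, the sum of squares can be made equal to $\Delta_{e^h\nu}+b$ with $h$ uniformly small. This is enough for time symmetry.
- With $N=m=2$ and $d\ge3$, time symmetry is impossible for a generic smooth metric (Theorem 3.1).

The difficulty is exactness. The frame must solve a nonlinear first-order system whose linearization is not elliptic. We invert the linearization only along finitely many phases, and cancel each error by the quadratic mean of waves with those phases. The frequencies grow more slowly than every negative power of the error, so the limit is smooth.

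Finally, we discuss earlier work. The frame dependence in (2) is studied in [4]. Left-invariant frames on unimodular Lie groups are divergence-free for Popp measure [5], and [6] treats a related symmetry question for random walks defined by a complement of $\mathrm D$. A drift can be absorbed into the torsion of a connection [7] or into additional noises [8]. For $m\ge4$ we add no noise.

On closed orientable Riemannian three-manifolds, Gromov [9] constructed divergence-free framings, and Lin [10] used spinors to make the fields orthogonal and of equal length. Lin's theorem is the closest predecessor of our three-noise result. Bryant [11] asked when the length can be taken equal to one. Theorem 2.8 shows that this is possible on every compact parallelizable Riemannian manifold of dimension at least four. It does not settle dimension three. For Riemannian surfaces, our four-noise result is a counterpart of Gromov's isometric immersions of tori into $\mathbb R^4$ [9]. A single divergence-free unit field is constructed in [12] by Nash–Moser iteration.

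Several ingredients are borrowed. Cancelling an error by a quadratic mean is due to Nash [13]; see [14] for divergence constraints. The finite inner iteration is Källén's [15], and the harmonics are treated by classical geometric optics. In rank two and dimension three, the obstruction is the absence of closed sections of the CR canonical bundle, for which Jacobowitz [16] gave examples. Our proof of genericity uses Hörmander's peak functions [17], in the spirit of [18].

## 2. Time symmetry and existence of frames

The construction of frames needs only the first assumption below. Statements about bridges use both.

**Assumption 2.1.** $M$ is a compact smooth manifold, possibly with boundary. The fields $g_1,\dots,g_m$, $m\ge2$, are smooth, pointwise independent and bracket-generating.

**Assumption 2.2.** $M=\overline{\mathcal X}$ is connected, with periodic coordinates allowed, and $g^\top n\ne0$ on $\partial\mathcal X$. The marginals have continuous positive densities. Whenever $\mathrm m_{\mathrm P}$ is mentioned, $\mathrm D$ is equiregular.

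We use the following facts from [1, Section 2], which rest on [7, 19]. Equation (1) has a unique law. Its semigroup $P_t$ has a smooth positive kernel $p_t$ on $M\times M$ for $t>0$, and $P_tf$ solves $\partial_tP_tf=\mathcal L_\epsilon P_tf$ with $r\cdot\nabla P_tf=0$. Problem P1 has a unique solution, of the form $\phi_0(X_0)\phi_f(X_1)\mathrm R^{\mu_0}$ with continuous positive $\phi_0,\phi_f$. These facts require only smoothness, the bracket condition and $n^\top Gn>0$, so they hold for every factorization.

**Proposition 2.3.** *Fix $\epsilon>0$ and use a factorization $\tilde g$ in (1). The following are equivalent.*

*(a) The bridge is time-symmetric for one pair of marginals.*

*(b) The bridge is time-symmetric for all pairs.*

*(c) $\sum_k\tilde g_k^2=\Delta_\nu$ for some smooth positive measure $\nu$.*

*In that case, with densities taken relative to $\nu$, the forward operator equals $\mathcal L_\epsilon$ and the no-flux condition is $r\cdot\nabla\hat\varphi=0$.*

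*Proof.* Assume (a), and compare the laws of $(X_0,X_t)$, $0<t<1$, under the bridge and under the reversed opposite bridge. The product form gives
$$k(x)p_t(x,y)=k_t(y)p_t(y,x)$$
with continuous positive $k,k_t$, where $k$ does not depend on $t$. Taking $x=y$ gives $k_t=k$, and fixing $y$ shows that $k$ is smooth. Thus $P_t$ is symmetric for a smooth positive measure $\nu$. Differentiating at $t=0$, the vector field $\sum\tilde g_k^2-\Delta_\nu$ is symmetric on $C_c^\infty(\mathcal X)$, so it vanishes. This is (c).

Assume (c), with $\nu=\omega\,dx$ normalized. The probability flux of $\hat\varphi\nu$ is

$$
b_\epsilon\hat\varphi\omega-\tfrac\epsilon2\operatorname{div}(G\hat\varphi\omega)=-\tfrac\epsilon2\omega\Big(G\nabla\hat\varphi+\hat\varphi\sum_k(\operatorname{div}_\nu\tilde g_k)\tilde g_k\Big)=-\tfrac\epsilon2\omega\,G\nabla\hat\varphi,
$$

which proves the last assertion. By Green's formula, $s\mapsto\int P_sf_1\,P_{t-s}f_2\,d\nu$ is constant. Hence $\mathrm R^\nu$ is invariant under time reversal. For feasible $\mathrm P$,
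$$\mathrm{KL}(\mathrm P\|\mathrm R^{\mu_0})=\mathrm{KL}(\mathrm P\|\mathrm R^\nu)-\mathrm{KL}(\mu_0\|\nu).$$
The two opposite bridges therefore minimize $\mathrm{KL}(\cdot\|\mathrm R^\nu)$ over sets that reversal exchanges. This gives (b), which implies (a). ∎

We turn to the construction. Fix $\nu$ and a smooth field $b=\sum_j\beta_jg_j$. Write $\|\cdot\|_j$ for the $C^j(M)$ norm and $\nabla_Hf=(g_1f,\dots,g_mf)$. A matrix field $V:M\to\mathbb R^{m\times N}$ defines fields $v_k=\sum_jV_{jk}g_j$. Set

$$
\mathcal D_jf=\operatorname{div}_\nu(fg_j)+\beta_jf,\qquad (\mathcal DV)_k=\sum_j\mathcal D_jV_{jk}=\operatorname{div}_\nu v_k+\mathrm d(b,v_k),
$$

and regard $\mathcal DV$ as a row vector. We treat two cases together.

- **Case I:** $N=\max(m,4)$, $\mathfrak k=\mathfrak{so}(N)$, and $\Pi$ is the identity on $m\times m$ matrices.
- **Case II:** $m\le N=3$, $\mathfrak k=\mathfrak{so}(3)\oplus\mathbb RI$, and $\Pi$ takes the traceless part.

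We seek $V$ with $\mathcal DV=0$ and $E(V):=\Pi(VV^\top-I)=0$. The bracket condition enters only through the next lemma.

**Lemma 2.4.** *There is an integer $\ell$ such that every smooth $V$ has a smooth correction $V^\sharp$ with $\mathcal DV^\sharp=0$ and $\|V^\sharp-V\|_j\le C_j\|\mathcal DV\|_{j+\ell}$ for all $j$.*

*Proof.* Let $\mathcal D_I$ run over the $\mathcal D_j$ and their iterated commutators of length at most $\ell$, with $\ell$ so large that the principal parts span $TM$. Then $\mathcal P=\sum_I\mathcal D_I\mathcal D_I^*$ is elliptic and symmetric in $L^2(\nu)$. Impose the Dirichlet condition if $\partial M\neq\emptyset$.

An element of $\ker\mathcal P$ is annihilated by every $\mathcal D_I^*$ and vanishes on $\partial M$. It is therefore orthogonal to $e=(\mathcal DV)_k$. By the Fredholm alternative and Schauder estimates, $\mathcal Pu=e$ has a solution with $\|u\|_j\le C_j\|e\|_j$ for $j\ge1$.

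Expanding the commutators gives $\mathcal D_I=\sum_j\mathcal D_jQ_{Ij}$, with differential operators $Q_{Ij}$ of order less than $\ell$. Put $V^\sharp_{jk}=V_{jk}-\sum_IQ_{Ij}\mathcal D_I^*u$. ∎

Given a scale $\kappa\ge1$, we record the first jet of $V$ as

$$
y_V(x)=\big(x,\ V(x),\ \kappa^{-1}\nabla_HV(x),\ \kappa^{-1}\big).
$$

Let $\pi=(I_m\ \ 0)\in\mathbb R^{m\times N}$. In Case I, identify $\operatorname{span}(e_3,e_4)$ with $\mathbb C$ and put $\Omega_u=ue_2^\top-e_2u^\top$ for $u\in\mathbb C$. In Case II put $\Omega_u=0$. All our jets will stay near the compact set

$$
\mathcal K=\big\{\big(x,\ \pi A,\ (\pi\Omega_uA,0,\dots,0),\ 0\big):\ x\in M,\ A\in SO(N),\ |u|=1\big\}.
$$

We first build an approximate solution.

**Lemma 2.5.** *For large $\lambda$ there are $\kappa\in[\lambda,\lambda^{1.005}]$ and a smooth $V_0$ with $\mathcal DV_0=0$ such that*

$$
\|E(V_0)\|_0\le C\lambda^{-1/4},\qquad\|V_0\|_j\le C_j\lambda^{1.005j},\qquad \sup_M\operatorname{dist}(y_{V_0},\mathcal K)\to0\quad(\lambda\to\infty).
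$$

*Proof.* Colour a maximal $\lambda^{-1/4}$-separated subset of $M$ with $K$ colours, $K$ independent of $\lambda$, so that points of one colour are at least $10\lambda^{-1/4}$ apart. This gives cutoffs $\chi_1,\dots,\chi_K$ with $\|\chi_\alpha\|_j\le C_j\lambda^{j/4}$. At each point one of them equals $1$, and each is supported in a disjoint union of balls of radius $2\lambda^{-1/4}$. On these balls choose functions $\phi^1_\alpha,\phi^2_\alpha$, with uniformly bounded derivatives of each order, such that
$$\nabla_H\phi^p_\alpha=e_p+O(\lambda^{-1/4}).$$

Choose $j_0$ with $\int_0^{2\pi}e^{\mathrm ij_0\cos s}ds=0$, a zero of the Bessel function. For $s\in\mathbb T^K$ put $\Theta(x,s)=j_0\sum_\alpha\chi_\alpha(x)\cos s_\alpha$. Then $e^{\mathrm i\Theta}$ has mean zero in $s$.

Let $\mathsf E_\alpha$ denote averaging over $s_{\alpha+1},\dots,s_K$, and let $F_\alpha$ be the mean-zero primitive in $s_\alpha$ of $(\mathsf E_\alpha-\mathsf E_{\alpha-1})e^{\mathrm i\Theta}$. Thus $F_\alpha$ depends only on $x,s_1,\dots,s_\alpha$, and $\sum_\alpha\partial_{s_\alpha}F_\alpha=e^{\mathrm i\Theta}$. Set

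$$
\tau=\frac1{200NK},\qquad \kappa=\lambda^{1+((N-2)K+1/2)\tau},\qquad F=\sum_\alpha\lambda^{-(\alpha-1/2)\tau}F_\alpha.
$$

Let $R_{ij}(\vartheta)$ be the rotation through $\vartheta$ in the plane of $e_i,e_j$. With independent variables $s^0,\dots,s^{N-1}\in\mathbb T^K$, define $A=A'A''$ by

$$
A'=\exp\big(\Omega_{F(x,s^{N-1})}\big)\prod_{i=1}^{N-2}R_{i+1,i+2}\big(\Theta(x,s^i)\big),\qquad A''=R_{13}\big(\Theta(x,s^0)\big).
$$

We evaluate $A$ at

$$
s^0_\alpha=\lambda^{1/2+\alpha\tau}\phi^2_\alpha,\qquad s^i_\alpha=\lambda^{1+((i-1)K+\alpha)\tau}\phi^1_\alpha\quad(i\ge1).
$$

This defines a smooth map on $M$, because $A$ is independent of $s^i_\alpha$ where $\chi_\alpha=0$. It satisfies $\|A\|_j\le C_j\lambda^{1.005j}$.

We have $F=o(1)$ and $\kappa^{-1}\nabla_HF=(u,0,\dots,0)+o(1)$, where $u=e^{\mathrm i\Theta(x,s^{N-1})}$. The other factors of $A$ have first derivatives $o(\kappa)$. Hence $y_{\pi A}$ approaches $\mathcal K$ uniformly.

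It remains to correct $\pi A$. Expand $A=\sum_kA_k(x)e^{\mathrm ik\cdot s}$, with $k=(k^0,k')$ and $k^0$ dual to $s^0$. The matrix $A'$ has first row $e_1^\top$ and mean $e_1e_1^\top$, and the first row of $A''$ has mean zero. Consequently $A_0=0$, and row $p$ of $A_k$ vanishes, where $p=1$ if $k'\ne0$ and $p=2$ otherwise.

The norms $\lambda^{-j/4}\|A_k\|_j$ decay faster than any power of $|k|$, uniformly in $\lambda$. The modes with $|k|_\infty>\lambda^\tau/4$ therefore sum to $O(\lambda^{-\infty})$ in every $C^j$, and we discard them.

For a remaining $k\neq0$, put $\psi_k=k\cdot s(x)$ and $\xi=\nabla_H\psi_k$. Successive frequencies have ratio at least $\lambda^\tau$, so the fastest variable present dominates. On $\operatorname{supp}A_k$ this gives
$$\xi=\omega_k\big(e_p+O(\lambda^{-1/4})\big),$$
where $\omega_k$ is a constant with $|\omega_k|\ge\lambda^{1/2}/2$, and all derivatives of $\xi/\omega_k$ are bounded. Define

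$$
W_k=\sum_{j=0}^{j_1}\Big(\frac{\mathrm i\xi}{|\xi|^2}\mathcal D\Big)^j\Big(I-\frac{\xi\xi^\top}{|\xi|^2}\Big)\pi A_k.
$$

Each application of the first operator gains $\lambda^{-1/4}$. Since row $p$ of $A_k$ vanishes, $\|W_k-\pi A_k\|_j=O(\lambda^{(j-1)/4})$, with constants summable in $k$. In the identity
$$\mathcal D(e^{\mathrm i\psi_k}W_k)=e^{\mathrm i\psi_k}(\mathrm i\xi^\top W_k+\mathcal DW_k)$$
the sum telescopes, leaving a term of $C^j$ norm $O(\lambda^{(1-j_1)/4+1.005j})$.

For $j_1$ large, Lemma 2.4 shows that $V_0=(\operatorname{Re}\sum_ke^{\mathrm i\psi_k}W_k)^\sharp$ satisfies $\|V_0-\pi A\|_j\le C_j\lambda^{-1/4+1.005j}$. All three assertions follow. ∎

Next we choose the waves that will cancel the error. The vectors $T_{ik}=\kappa^{-1}[v_i,v_k]$ are polynomials in the last three entries of $y=y_V$, with coefficients smooth in $x$. We use these polynomials to define $T_{ik}(y)$ for every $y$.

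For $\psi\in C^\infty(M)$, put $\zeta=V^\top\nabla_H\psi$. When $\zeta\ne0$, put $\hat\zeta=\zeta/|\zeta|$ and define $\Sigma_\psi(y):\mathfrak k\to\mathbb R^N$ by

$$
\Sigma_\psi a=a^\top\zeta+\tfrac12\sum_{i,k}(T_{ik}\psi)\,a_{ki}\,\hat\zeta\quad\text{(Case I)},\qquad \Sigma_\psi a=a^\top\zeta\quad\text{(Case II)}.
$$

Call $\psi$ *regular at $y$* if $\zeta\neq0$ and $\Sigma_\psi(y)$ is onto. This condition is open in $(y,d\psi)$, and is unchanged when $\psi$ is multiplied by a nonzero constant.

**Lemma 2.6.** *There are $c_0>0$, finitely many $\phi_\alpha\in C^\infty(M)$, smooth compactly supported maps $J_\alpha(y)\in\mathfrak{so}(N)$, and smooth functions $\gamma_\alpha(y,S)$ with the following properties.*

*(i) On $\operatorname{supp}J_\alpha$, the phase $\phi_\alpha$ is regular and $\Sigma_{\phi_\alpha}J_\alpha=0$. For $\alpha\ne\beta$, the phases $\phi_\alpha\pm\phi_\beta$ are regular on $\operatorname{supp}J_\alpha\cap\operatorname{supp}J_\beta$.*

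*(ii) If $\operatorname{dist}(y,\mathcal K)\le2c_0$ and $S$ is symmetric with $|S-I_m|\le c_0$, then*

$$
\sum_\alpha\gamma_\alpha(y,S)^2M_\alpha(y)=S,\qquad M_\alpha:=VJ_\alpha J_\alpha^\top V^\top.
$$

*Proof.* Fix a point of $\mathcal K$, and regard $\xi=\nabla_H\psi\in\mathbb R^m$ as a vector in $\mathbb R^N$. Write $a=A^\top JA$, so that $Vaa^\top V^\top=\pi JJ^\top\pi^\top$.

In Case I, the two orthogonal components of $\Sigma_\psi a$ are $A^\top J^\top\xi$ and $-\langle\Omega_u\xi,Je_1\rangle\hat\zeta$. We claim that $\psi$ is regular whenever $z=\Omega_u\xi\ne0$. The first component maps onto $\zeta^\perp$. Since $\Omega_ue_1=0$, the projection $e'$ of $e_1$ on $\xi^\perp$ is nonzero. Also $z\perp\xi,e_1$. Thus $J=ze'^\top-e'z^\top$ annihilates the first component but not the second, which proves the claim.

Now take $J=pq^\top-qp^\top$ with $p,q$ orthonormal, so that $JJ^\top=pp^\top+qq^\top$. Then $a$ lies in the kernel for a regular phase provided some $\xi\in\mathbb R^m$ satisfies

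$$
\xi\perp p,\ q,\ \Omega_uJe_1,\qquad\Omega_u\xi\ne0.
$$

This holds in the following situations.

- If $m\ge4$, it holds whenever $p,q,e_2,u$ are independent, since the span of $p,q,\Omega_uJe_1$ cannot then contain both $e_2$ and $u$.
- If $m=3$ and $u\cdot e_3\ne0$, take $p\in\mathbb R^3$ with $p_1\neq0$, $q=e_4$, and $\xi=(-p_3,0,p_1)$.
- If $m=3$ and $u=\pm e_4$, take any $\xi$ with $\xi_2\ne0$, and $p,q\in\mathbb R^3\cap\xi^\perp$.
- If $m=2$, take $p\in\mathbb R^2$ with $p_1\ne0$, $\xi=(-p_2,p_1)$, and $q\in\operatorname{span}(e_3,e_4)\cap u^\perp$.

In Case II every $\xi\ne0$ is regular, and we only need $\xi\perp p,q$. For $m=3$ take any $p,q$. For $m=2$ take $p\in\mathbb R^2$ and $q=e_3$.

In each situation, the matrices $\pi JJ^\top\pi^\top$ are dense among the orthogonal projections of $\mathbb R^m$ of one fixed rank strictly between $0$ and $m$. These projections span the symmetric matrices, and their average is a positive multiple of $I_m$. Hence a nonzero linear functional that is nonnegative on them is positive at $I_m$. So $I_m$ is interior to the convex cone generated by finitely many of our matrices.

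For each of these, choose a phase with the required differential at the given point. Extend $a$ to nearby $y$ by projecting it onto $\mathfrak{so}(N)\cap\ker\Sigma_\psi(y)$, which has constant dimension, and multiply by a cutoff. By compactness we obtain finitely many pairs $(\phi_\alpha,J_\alpha)$ such that $I_m$ is interior to the cone of the $M_\alpha(y)$ for all $y$ near $\mathcal K$. Replacing $\phi_\alpha$ by $C^\alpha\phi_\alpha$, with $C$ large, gives (i).

Near $\mathcal K$, the map $c\mapsto\sum c_\alpha M_\alpha(y)$ has a smooth linear right inverse $l_y$. At each $y$ we can write $I_m=\sum c_\alpha M_\alpha$ with all $c_\alpha>0$, because $I_m$ minus a small multiple of $\sum M_\alpha$ still lies in the cone. Using $l_y$ locally and then a partition of unity, we choose $c(y)$ smoothly. For small $c_0$, the functions $\gamma_\alpha=(c(y)+l_y(S-I_m))_\alpha^{1/2}$ satisfy (ii). ∎

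The next lemma is one step of the iteration.

**Lemma 2.7.** *Let $0<\sigma\le1/200$ and $L=\lceil(7\ell+9)/\sigma\rceil$. There are $\delta_*>0$ and constants $C_j$, depending only on $\sigma$ and the fixed data, with the following property. Suppose $0<\delta\le\delta_*$, $1\le\kappa\le\delta^{-6}$, $\kappa\le\Lambda\le\kappa\delta^{-1/20}$, and $V$ is smooth with*

$$
\mathcal DV=0,\qquad\|E(V)\|_0\le\delta,\qquad\|V\|_L\le\Lambda^L,\qquad\operatorname{dist}(y_V,\mathcal K)\le c_0.
$$

*Put $\theta=\delta^{-\sigma}$, $\mu=\theta^2\Lambda$ and $t=3\delta/(2c_0)$. Then there is a smooth $W$ with*

$$
\mathcal DW=0,\qquad\|W\|_j\le C_j\delta^{1/2}\mu^j\quad(j\ge0),\qquad\|E((1-t)V+W)\|_0\le\delta^{4/3}.
$$

*Proof.* The hypotheses give

$$
\mu/\kappa\le\delta^{-1/10},\qquad\mu\le\delta^{-7},\qquad\mu^{\ell+1}\theta^{-L}\le\delta^2.\tag{3}
$$

Write $f\in\mathsf S(\varrho)$ if $\|f\|_j\le C_j\varrho(\theta\Lambda)^j$ for all $j$. Sizes multiply under products, and fixed smooth functions of elements of $\mathsf S(1)$ belong to $\mathsf S(1)$.

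*Step 1: smoothing.* Take standard smoothing operators $S_\omega$, with $\|S_\omega f\|_j\le C\omega^{j-k}\|f\|_k$ for $j\ge k$ and $\|f-S_\omega f\|_j\le C\omega^{j-k}\|f\|_k$ for $j\le k$. Put $\tilde V=S_{\theta\Lambda}V$ and $\tilde E=S_{\theta\Lambda}E(V)$.

The quantity $C_j(\theta\Lambda)^j\theta^{-L}$ bounds $\|V-\tilde V\|_j$ for $j\le L$, and bounds $\|\tilde V\|_j$ for $j\ge L$. Also $\|E(V)\|_L\le C\Lambda^L$. Hence

$$
\mathcal D\tilde V\in\mathsf S(\mu\theta^{-L}),\qquad\tilde E\in\mathsf S(\delta),\qquad\|V-\tilde V\|_1+\|E(V)-\tilde E\|_0\le C\delta^2.\tag{4}
$$

In particular $\|\tilde E\|_0\le2\delta$, and $\tilde y=y_{\tilde V}$ lies within $2c_0$ of $\mathcal K$. Both $\tilde V$ and $\kappa^{-1}\nabla_H\tilde V$ belong to $\mathsf S(1)$. For the latter, the bound holds for $j=0$ and, by (3), for $j\ge L$; interpolation gives the rest. From now on $v_k$, $\zeta$, $T_{ik}$, $J_\alpha$ and $M_\alpha$ are computed from $\tilde V$.

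*Step 2: waves.* Let $\psi$ be one of the phases $\phi_\alpha$, $\pm2\phi_\alpha$, or $\pm\phi_\alpha\pm\phi_\beta$ with $\alpha\ne\beta$. We consider amplitudes supported where $\tilde y$ belongs to the supports of the corresponding $J$'s. Near that compact set of jets, $\Sigma=\Sigma_\psi$ has a smooth right inverse $\Sigma^+$. All operators below are differential operators, so they preserve supports.

Let $\nabla_k=e^{-\mathrm i\mu\psi}v_ke^{\mathrm i\mu\psi}=v_k+\mathrm i\mu\zeta_k$. For an $N\times N$ amplitude $Y$, put $(\operatorname{Div}Y)_i=\sum_k\nabla_kY_{ki}$. Let $P_\zeta$ be the projection onto $\zeta^\perp$, and define

$$
\Gamma f=P_\zeta f+\kappa^{-1}\Big(\sum_i\nabla_if_i\Big)\hat\zeta\quad\text{(Case I)},\qquad\Gamma f=f\quad\text{(Case II)}.
$$

Then $\Gamma$ maps $\mathsf S(\varrho)$ into $\mathsf S(\varrho\mu/\kappa)$. Moreover,

$$
f\in\mathsf S(\varrho),\quad\Gamma f\in\mathsf S(\varrho\theta^{-L})\quad\Longrightarrow\quad f\in\mathsf S(\varrho\theta^{-L}).\tag{5}
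$$

In Case I this follows by using $L$ times the identity

$$
f=P_\zeta\Gamma f+\frac{\hat\zeta}{\mathrm i\mu|\zeta|}\Big(\kappa\,\hat\zeta\cdot\Gamma f-\sum_iv_if_i\Big),
$$

whose last term gains a factor $\theta^{-1}$.

For antisymmetric $a$, the second divergence has order one:

$$
\kappa^{-1}\sum_{i,k}\nabla_i\nabla_ka_{ki}=\frac1{2\kappa}\sum_{i,k}[\nabla_i,\nabla_k]a_{ki}=\frac12\sum_{i,k}\big(T_{ik}+\mathrm i\mu(T_{ik}\psi)\big)a_{ki}.
$$

Thus, in both cases, $\Gamma\operatorname{Div}=\mathrm i\mu\Sigma+\mathsf B$ on amplitudes with values in $\mathfrak k_{\mathbb C}$, where $\mathsf B$ has order one and coefficients in $\mathsf S(1)$.

The operator $\mathsf H=-(\mathrm i\mu)^{-1}\Sigma^+\mathsf B$ maps $\mathsf S(\varrho)$ into $\mathsf S(\varrho/\theta)$. With $\mathsf N=\sum_{j=0}^L\mathsf H^j$, telescoping gives

$$
\Gamma\operatorname{Div}\mathsf Na=\mathrm i\mu\Sigma a+\mathsf B\mathsf H^La.
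$$

Together with (5), this gives two constructions.

**(A)** Let $\psi=\phi_\alpha$, and let $a_\alpha\in\mathsf S(\varrho)$ be a scalar. Then $Y_\alpha=\mathsf N(a_\alpha J_\alpha)$ takes values in $\mathfrak k_{\mathbb C}$, and
$$Y_\alpha-a_\alpha J_\alpha\in\mathsf S(\varrho/\theta),\qquad\operatorname{Div}Y_\alpha\in\mathsf S(\mu\varrho\theta^{-L}).$$

**(B)** Let $H\in\mathsf S(\varrho)$ be any matrix amplitude, and put $Y=H-\mathsf N((\mathrm i\mu)^{-1}\Sigma^+\Gamma\operatorname{Div}H)$. Then $Y-H$ takes values in $\mathfrak k_{\mathbb C}$, and
$$Y\in\mathsf S(\varrho\mu/\kappa),\qquad\operatorname{Div}Y\in\mathsf S(\varrho\mu^2\kappa^{-1}\theta^{-L}).$$

*Step 3: the mean.* For real amplitudes $a=(a_\alpha)$, put $Z_1=\sqrt2\operatorname{Re}\sum_\alpha e^{\mathrm i\mu\phi_\alpha}Y_\alpha$. Then

$$
Z_1Z_1^\top=H_0+\sum_\psi e^{\mathrm i\mu\psi}H_\psi,\qquad H_0=\sum_\alpha\operatorname{Re}(Y_\alpha\overline{Y_\alpha}^{\top}),
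$$

where the phases $\psi$ and the supports of $H_\psi$ are as in Step 2. By (A),
$$\tilde VH_0\tilde V^\top=\sum_\alpha a_\alpha^2M_\alpha+Q(a,a),$$
where the symmetric bilinear operator $Q$ maps $\mathsf S(\varrho)\times\mathsf S(\varrho')$ into $\mathsf S(\varrho\varrho'/\theta)$. Define

$$
a^{0}=0,\qquad a^{j+1}_\alpha=\sqrt{2t}\;\gamma_\alpha\Big(\tilde y,\ I-\frac{\tilde E+Q(a^j,a^j)}{2t}\Big),\quad 0\le j<L.
$$

Inductively $a^j\in\mathsf S(\delta^{1/2})$. For small $\delta_*$ we therefore have $\|Q(a^j,a^j)\|_0\le\delta$, so the matrix argument stays within $c_0$ of $I$. The mean value formula gives, again inductively, $a^{j+1}-a^j\in\mathsf S(\delta^{1/2}\theta^{-j})$. We take $a=a^L$. Lemma 2.6(ii) yields

$$
\tilde VH_0\tilde V^\top=2tI-\tilde E+O(\delta^2).\tag{6}
$$

*Step 4: the harmonics.* Apply (B) to $H_\psi\in\mathsf S(\delta)$ to obtain $Y_\psi$, and put

$$
Z_2=-\tfrac12\operatorname{Re}\sum_\psi e^{\mathrm i\mu\psi}Y_\psi,\qquad Z=Z_1+Z_2,\qquad W=(\tilde VZ)^\sharp.
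$$

By (3), $\|Z_1\|_j\le C_j\delta^{1/2}\mu^j$ and $\|Z_2\|_j\le C_j\delta^{9/10}\mu^j$. The symmetric part of an element of $\mathfrak k$ is scalar, so

$$
Z+Z^\top+Z_1Z_1^\top=H_0+cI,\tag{7}
$$

where the function $c$ is zero in Case I and $O(\delta^{1/2})$ in Case II.

We have $\mathcal D(\tilde VZ)_i=\sum_kv_kZ_{ki}+((\mathcal D\tilde V)Z)_i$. By (A), (B) and (4), its $C^j$ norm is at most $C_j\mu^{j+1}\theta^{-L}$. Lemma 2.4 and (3) give $\|W-\tilde VZ\|_j\le C_j\delta^2\mu^j$, which proves the bounds on $W$.

Finally, let $V'=(1-t)V+W$. Expanding and using (4), (6) and (7),

$$
V'V'^\top-I=(1-2t)(VV^\top-I)+c\,VV^\top-E(V)+O(\delta^{7/5}).
$$

Applying $\Pi$ gives $E(V')=(c-2t)E(V)+O(\delta^{7/5})$ in both cases. This is at most $\delta^{4/3}$ for small $\delta_*$. ∎

We can now prove the existence theorem.

**Theorem 2.8.** *Under Assumption 2.1, let $\nu$ be a smooth positive measure and $b$ a smooth horizontal vector field.*

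*(i) There is a smooth factorization $\tilde g$ with $N=\max(m,4)$ noises such that*

$$
\operatorname{div}_\nu\tilde g_k=-\mathrm d(b,\tilde g_k)\quad(1\le k\le N),\qquad\sum_{k=1}^N\tilde g_k^2=\Delta_\nu+b.
$$

*(ii) If $m\le3$, the same holds with $N=3$ and with $\nu$ replaced by $e^h\nu$, for some smooth $h$. The norm $\|h\|_0$ can be made arbitrarily small.*

*Proof.* Use Case I for (i) and Case II for (ii). Take $V_0$ and $\kappa$ from Lemma 2.5, and set $\delta_0=\lambda^{-1/5}$, $\Lambda_0=\lambda^{1.01}$, $\sigma_0=1/200$. For large $\lambda$ the hypotheses of Lemma 2.7 hold. Keeping $\kappa$ fixed, we iterate:

$$
V_{q+1}=(1-t_q)V_q+W_q,\qquad\delta_{q+1}=\delta_q^{4/3},\qquad\Lambda_{q+1}=\delta_q^{-3\sigma_q}\Lambda_q.
$$

We may decrease each $\delta_*(\sigma)$ as needed below.

The bound $\Lambda_q\le\kappa\delta_q^{-1/20}$ persists because $3\sigma_q\le1/60$. By (3), step $q$ moves the jet by at most $C\delta_q^{2/5}\le\delta_q^{1/3}$. Thus all the jets lie at distance $o(1)$ from $\mathcal K$ as $\lambda\to\infty$. For $j\ge1$, the ratios $x_{q,j}=\|V_q\|_j/\Lambda_q^j$ satisfy

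$$
x_{q+1,j}\le\delta_q^{3\sigma_qj}x_{q,j}+C_j(\sigma_q)\delta_q^{1/2}.
$$

So $x_{q,L}\le1$ persists, and the iteration can be continued with a fixed $\sigma$.

If $\sigma$ were kept fixed, the same inequality would give $x_{q,j}\to0$ for every $j\geq1$. After finitely many steps, the hypotheses of Lemma 2.7 therefore hold for $\sigma/2$, and we switch to that value. Repeating this gives $\sigma_q\to0$. Since $\log(1/\delta_q)$ grows geometrically, it follows that
$$\log\Lambda_{q+1}=o(\log(1/\delta_q)).$$

We also require $C_j(\sigma)\delta_*(\sigma)^{1/10}\le1$ for $j\le L(\sigma)$. For fixed $j$ and large $q$, we then have
$$\|W_q\|_j\le\delta_q^{2/5}\Lambda_{q+1}^j\le\delta_q^{1/3}.$$
As $\sum t_q<\infty$, the sequence $V_q$ converges in $C^\infty(M)$. Its limit satisfies $\mathcal DV=0$ and $E(V)=0$.

Thus $VV^\top=e^{2h}I$, where $h=0$ in Case I and $\|h\|_0\to0$ as $\lambda\to\infty$ in Case II. Put $\tilde g=e^{-h}gV$. The equation $\mathcal DV=0$ says that $\operatorname{div}_{e^h\nu}\tilde g_k=-\mathrm d(b,\tilde g_k)$. Since $\sum_k\mathrm d(b,\tilde g_k)\tilde g_k=b$, identity (2) completes the proof. ∎

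Taking $b=0$ and applying Proposition 2.3 gives the following.

**Corollary 2.9.** *Under Assumptions 2.1 and 2.2, some factorization with $\max(m,3)$ noises makes every bridge time-symmetric, for every $\epsilon>0$. With $\max(m,4)$ noises one can also arrange that, relative to Popp measure, both Schrödinger factors have the operator $\frac\epsilon2\Delta_{\mathrm m_{\mathrm P}}$ and the boundary operator $r\cdot\nabla$.*

The freedom in $b$ shows that the division of the drift into Itô correction and control also depends on the frame.

**Corollary 2.10.** *Under Assumptions 2.1 and 2.2, let $m\ge4$ and $T<1$. For each bridge there is an orthonormal frame $\tilde g(t,x)$, smooth on $[0,T]\times\overline{\mathcal X}$, such that on $[0,T]$ the bridge solves the uncontrolled equation (1) with $\tilde g$ in place of $g$ and another Brownian motion.*

*Proof.* The smooth kernel and the backward equation show that $u^\star$ is smooth on $[0,T]\times\overline{\mathcal X}$. Extend it smoothly and periodically in $t$. Fix $\nu$, and consider the horizontal field
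$$b=\sum_jg_j^2-\Delta_\nu+\tfrac2\epsilon\,gu^\star$$
on $S^1\times\overline{\mathcal X}$.

Lemma 2.4 holds on this product. Indeed, for fixed $t$, an element of $\ker\mathcal P$ solves a linear ODE along every curve and vanishes on $\partial\mathcal X$, so it is zero. The Dirichlet problems are thus uniquely solvable. Differentiating them in $t$ gives the required estimates, with $\ell$ increased by one.

The rest of the proof of Theorem 2.8(i) does not use the bracket condition. It yields $\tilde g=gO$ with $\frac\epsilon2\sum\tilde g_k^2=\mathcal L_\epsilon+gu^\star$. The Itô correction of $\tilde g$ is therefore $b_\epsilon+gu^\star$. By Lévy's theorem, $\tilde W_t=\int_0^tO(s,X_s)^\top dW_s$ is a Brownian motion, and $\tilde g\,d\tilde W=g\,dW$. ∎

## 3. Obstruction in Rank Two

Corollary 2.9 uses a redundant noise when $m=2$. We show that in general it cannot be dispensed with. Put $Z=g_1+\mathrm ig_2$, and consider the equation

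$$
\operatorname{div}(FZ)=0,\qquad F\text{ complex-valued and nowhere zero}.\tag{8}
$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, with $m=2$ and $d\ge3$.*

*(i) Some orthonormal frame has a time-symmetric bridge if and only if (8) has a smooth solution on $\overline{\mathcal X}$.*

*(ii) For a residual set of metrics on $\mathrm D$, in the $C^\infty$ topology, (8) has no $C^1$ solution on any nonempty open set. For such a metric no bridge is time-symmetric, whatever the orthonormal frame, the marginals and $\epsilon$.*

Note that the assumptions do not depend on the metric. Also, (8) is locally solvable for real-analytic data by the Cauchy–Kovalevskaya theorem, so the obstruction in (ii) is of Lewy type.

*Proof.* (i) After exchanging its two fields if necessary, every orthonormal frame has the form $\tilde g_1+\mathrm i\tilde g_2=uZ$ with $|u|=1$. By (2) and independence, Proposition 2.3(c) holds for $\nu=\omega\,dx$ exactly when $\operatorname{div}(\omega\tilde g_1)=\operatorname{div}(\omega\tilde g_2)=0$. This is (8) with $F=\omega u$.

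(ii) For each metric $\mathrm d$, let $Z_{\mathrm d}$ come from the Gram–Schmidt orthonormalization of the fixed pair $g_1,g_2$. The fields $g_1,g_2,[g_1,g_2]$ are independent on a dense open subset of $\mathcal X$, since $\mathrm D$ is not involutive on any open set.

For a closed ball $B$ in this subset and an integer $k\geq1$, let $\mathcal F_{B,k}$ consist of the metrics for which $\operatorname{div}(FZ_{\mathrm d})=0$ has a $k$-Lipschitz weak solution on $B$ with $1/k\le|F|\le k$. This set is closed by the Arzelà–Ascoli theorem. Countably many balls suffice, so we need only show that $\mathcal F_{B,k}$ has empty interior.

Suppose $\mathrm d$ is an interior point, and write $Z=Z_{\mathrm d}$. Choose affine coordinates $x=(z,y)\in\mathbb C\times\mathbb R^{d-2}$, with origin at the centre of $B$, such that $Z(0)=\partial_{\bar z}$.

The operator $\partial_{\bar z}$ maps homogeneous polynomials of degree $j+1$ onto those of degree $j$. Borel's lemma therefore gives smooth complex functions $z'=z+O(|x|^2)$ and $y_j'=y_j+O(|x|^2)$ such that $Zz'$ and $Zy_j'$ vanish to infinite order at $0$.

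The coefficient of $|z|^2$ in the expansion of $\operatorname{Im}y_j'$ is

$$
c_j=(Z\bar Z\operatorname{Im}y_j')(0)=\tfrac1{2\mathrm i}\,dy_j([Z,\bar Z](0)).
$$

After relabelling and a change of sign, $c_1>0$. Every real quadratic form in $(z,y)$ without a $|z|^2$ term is the imaginary part of a complex quadratic form in $z,y$. Hence there is such a form $Q$ for which $\psi=y_1'+Q(z',y')$ satisfies

$$
\operatorname{Im}\psi=c_1|z|^2+|y|^2+O(|x|^3).
$$

The function $Z\psi$ vanishes to infinite order at $0$. The function $\bar Z\psi$ vanishes to order exactly one, since $Z\bar Z\psi(0)=2\mathrm ic_1$.

Let $w=\chi e^{\mathrm i\tau\psi}$, where $\chi$ is a cutoff with small support, equal to $1$ near $0$. As $\tau\to\infty$,

$$
\|Zw\|_0=O(\tau^{-\infty}),\qquad\|w\|_j=O(\tau^j),\qquad\int|\bar Zw|^2dx\sim C\tau^{1-d/2},\quad C>0.
$$

The last formula follows by rescaling $x$ by $\tau^{-1/2}$. The part of that integral outside any fixed neighbourhood of $0$ is exponentially small.

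Put $f=\tau^{-p}\,\overline{\bar Zw}$, and let $\mathrm d_\tau$ be the metric for which the real and imaginary parts of $Z+f\bar Z$ are orthonormal. Then $\mathrm d_\tau\to\mathrm d$ in $C^{p-2}$. For a sufficiently large fixed $p$, it follows that $\mathrm d_\tau\in\mathcal F_{B,k}$ for large $\tau$. Let $F_\tau$ be a corresponding solution.

We have $Z_{\mathrm d_\tau}=u_\tau(Z+f\bar Z)$ with $u_\tau\to1$ uniformly. Testing the equation for $F_\tau$ against $w$ gives

$$
\int F_\tau u_\tau|\bar Zw|^2dx=-\tau^p\int F_\tau u_\tau\,Zw\,dx=O(\tau^{-\infty}).
$$

But $F_\tau$ is $k$-Lipschitz and $|F_\tau(0)|\ge1/k$. The left side thus has modulus at least $(1/k-o(1))\int|\bar Zw|^2dx$, a contradiction. ∎

## 4. Example

The criterion (8) can be solved explicitly for the structure simulated in [1].

**Example 4.1.** On $\{|z|\le1\}\times S^1$, with $z=x_1+\mathrm ix_2$ and angle $\theta$, the frame of [1, Example 4.1] is

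$$
Z=2\partial_{\bar z}+(\delta e^{\mathrm i\theta}-2\mathrm i\alpha z)\partial_\theta,\qquad\alpha>0,\quad0<\delta<\sqrt{\alpha^2+4\alpha}-\alpha.
$$

Here $[g_1,g_2]=B\partial_\theta$, with $B=\delta^2-4\alpha-2\alpha\delta(x_1\sin\theta-x_2\cos\theta)<0$.

For this frame no bridge is time-symmetric. Otherwise both fields would preserve a measure $e^k\,dx_1dx_2d\theta$, which means
$$g_1k=\delta\sin\theta,\qquad g_2k=-\delta\cos\theta.$$
Taking the bracket gives $B\,\partial_\theta k=-\partial_\theta B$, so $k=-\log|B|+k_0(z)$. At $z=0$, the first equation becomes

$$
\frac{2\alpha\delta}{\delta^2-4\alpha}\sin\theta+\partial_1k_0(0)=\delta\sin\theta.
$$

This is impossible because $\delta^2<4\alpha$.

On the other hand, $F=e^{\alpha|z|^2-\mathrm i\theta}$ satisfies

$$
\operatorname{div}(FZ)=2\partial_{\bar z}F+\partial_\theta\big((\delta e^{\mathrm i\theta}-2\mathrm i\alpha z)F\big)=2\alpha zF-2\alpha zF=0.
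$$

The rotated frame

$$
\tilde g_1=\cos\theta\,g_1+\sin\theta\,g_2,\qquad\tilde g_2=-\sin\theta\,g_1+\cos\theta\,g_2
$$

therefore preserves $\nu=e^{\alpha|z|^2}dx_1dx_2d\theta$. It has the same metric and the same reflection field as $g$, and all its bridges are time-symmetric. Relative to $\nu$, both half-steps of the Sinkhorn iteration in [1] solve the same boundary value problem.

## 5. Conclusion

For smooth, globally framed, bracket-generating structures on bounded non-characteristic domains, the time asymmetry of the reflected bridge can be removed by a change of orthonormal frame whenever the rank is at least three. In rank two and dimension at least three it is generically unavoidable, unless a third noise is allowed. From rank four on, the frame can change the drift by any smooth horizontal field.

We have not determined whether three noises suffice for a prescribed measure, that is, whether one can take $h=0$ in Theorem 2.8(ii). For Riemannian three-manifolds and $b=0$ this is Bryant's question. Our frames also oscillate rapidly, and numerical use would require control of their derivatives.
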